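\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\textsl{Proof: }}{\hfill$\Box$\par\medskip}

\newcommand{\Id}{\mathit{Id}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ag}{\mathit{ag}}
\newcommand{\first}{\mathit{first}}
\newcommand{\val}{\mathit{val}}
\newcommand{\nmem}{\mathit{nmem}}
\newcommand{\dmem}{\mathit{dmem}}
\newcommand{\half}{\mathit{half}}

\begin{document}

\title{\sc B\"uchi automata for propositional invariants of distributed temporal logic:\\ the cost of $k$ agents is $2^{\Theta(\sqrt{k})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
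Under the floating semantics of the distributed temporal logic DTL, a global formula has to hold at every global state. We study the memory, that is, the logarithm of the number of states, that a B\"uchi automaton needs to check a propositional global formula over $k$ agents. Splitting the agents into two independent groups gives a standard lower bound. We prove that a centralized deterministic automaton always comes within a factor $2^{O(\sqrt k)}$ of this bound, and that the order of the exponent is optimal. Deterministic automata need $2^{\Theta(\sqrt k)}$ bits in the worst case for one linear inequality with one bit per agent. Nondeterministic automata, distributed ones included, need $2^{\Omega(\sqrt k)}$ bits if the inequality is guarded by a cardinality test. They need $k^{\Omega(\log k/\log\log k)}$ bits even to check that the number of active agents is never $\lfloor k/2\rfloor$.
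\end{abstract}

\section{Introduction}

The distributed temporal logic DTL~\cite{EC} describes systems of sequential agents that communicate by sharing events. Its global formulas are Boolean combinations of statements about single agents. Under the \emph{floating} semantics, used in~\cite{BCRV09,BCRV11}, a global formula is an invariant: it must hold at all global states, including those that a given interleaving of the events does not visit.

Ramos~\cite{Ramos} proposed distributed B\"uchi automata for an \emph{anchored} version of DTL, in which only the initial global state is tested. The local states of these automata are built from sets of subformulas, so each agent uses a number of bits linear in the formula. He notes that anchoring weakens global reasoning. This raises the question of how much memory is needed once the anchor is removed.

Testing all global states of an execution is known as predicate detection~\cite{CM}. For a recorded execution, a linear inequality can be tested in polynomial time by a flow computation~\cite{CG}, whereas detecting a given value of a sum is NP-complete~\cite{MG}. Genest, Kuske, Muscholl and Peled~\cite{GKMP} add tests on global states to linear temporal logic and construct automata for them. Ang and Mathur~\cite{AM} give monitors for the related problem of finding a pattern in some equivalent interleaving.

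There is a familiar source of lower bounds for such problems, exploited by Walukiewicz~\cite{Wal}. If two groups of agents do not communicate, every state of one group meets every state of the other. We write $c(\alpha)$ for the number of bits that this argument forces, up to an additive constant, for a propositional invariant $\alpha$. In the other direction, a direct subset construction keeps one table entry for each way in which a global state can meet the $k$ agents, and uses $2^{O(k)}c(\alpha)$ bits. We know of no earlier general bound with a factor subexponential in $k$, and of no earlier example requiring a superpolynomial factor.

In this paper, we show that the right factor is $2^{\Theta(\sqrt k)}$. Every propositional invariant has a centralized deterministic automaton with $2^{O(\sqrt k)}c(\alpha)$ bits. We then consider three kinds of invariant, all with one proposition per agent and with $c(\alpha)$ polynomial in $k$, and obtain the following worst-case bounds on the number of bits.
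\begin{center}
\begin{tabular}{llll}
invariant & automata & lower bound & upper bound\\ \hline
linear inequality & deterministic & $2^{\Omega(\sqrt k)}$ & $2^{O(\sqrt k)}$\\
guarded linear inequality & nondeterministic & $2^{\Omega(\sqrt k)}$ & $2^{O(\sqrt k)}$\\
never exactly half active & nondeterministic & $k^{\Omega(\log k/\log\log k)}$ & $2^{O(\sqrt k)}$
\end{tabular}
\end{center}
The hard invariants have formulas of polynomial size. Hence no extension of the automata of~\cite{Ramos} to the floating semantics can keep polynomially many bits per agent, even for a single symmetric invariant.

The closest lower bounds that we know concern the minimum cuts between $k$ terminals of a weighted graph. Krauthgamer and Rika~\cite{KR} show that representing them requires size $2^{\Omega(k)}$. Karpov, Pilipczuk and Zych-Pawlewicz~\cite{KPZ} obtain an exponential bound for sparsifiers of planar graphs, using, as we do, a weighted binary tree in which the terminals select a leaf. In our setting all the edges must lie on $k$ life-cycles, and our upper bound shows that this rules out a bound of $2^{\Omega(k)}$. The upper bound groups events according to the agents that learn of them. This device comes from work on Zielonka's theorem~\cite{Zie}, in particular the zones of Genest and Muscholl~\cite{GM}.

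Section~\ref{sec:dtl} presents the part of DTL that we need. Section~\ref{sec:upper} defines $c(\alpha)$ and proves the upper bound. Section~\ref{sec:lower} derives the three lower bounds from one family of executions. Section~\ref{sec:conc} discusses what remains open.

\section{Invariants of Distributed Temporal Logic}\label{sec:dtl}

\subsection{Syntax}

Let $\Id$ be a set of $k$ agents, each with its own finite set of state propositions. An \emph{invariant} is a Boolean combination of global formulas $@_i[p]$, where $p$ is a proposition of agent $i$. Thus our invariants contain no temporal or communication operators.

Let $\V_i$ be the set of valuations of the propositions of $i$. For $B\subseteq\Id$, let $\V_B=\prod_{i\in B}\V_i$, so that $\V_\emptyset$ is a singleton. An invariant is true or false of each element of $\V_\Id$.

When each agent $i$ has one proposition, we write $p_i\in\{0,1\}$ for its value and call $i$ \emph{active} if $p_i=1$. We will be interested in:
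\begin{itemize}
\item \emph{linear} invariants, $\sum_i a_ip_i\geq t$, with real $a_i$ and $t$;
\item \emph{guarded linear} invariants, $\bigl(\sum_{i\in G}p_i\geq s\bigr)\Rightarrow\bigl(\sum_i a_ip_i\geq t\bigr)$, with $G\subseteq\Id$;
\item the invariant $\half_k$, which states that $\sum_i p_i\neq\lfloor k/2\rfloor$.
\end{itemize}
In our lower bounds the coefficients are integers of $O(\sqrt k)$ bits. These invariants have formulas of size polynomial in $k$, since iterated addition and comparison have circuits of logarithmic depth~\cite{Weg}. All logarithms are binary.

\subsection{Semantics}

We represent interpretation structures by words, with the encoding of~\cite{Ramos}. A \emph{letter} consists of a nonempty set $B\subseteq\Id$ and an element of $\V_B$. The positions of a word are its \emph{events}. An event is shared by the agents in its set $B$, and its \emph{label} for $i\in B$ is the valuation of $i$ just before the event. The \emph{causal order} $\leq$ is the least partial order in which $e\leq f$ whenever $e$ occurs before $f$ and they share an agent. An infinite word is \emph{fair} if every agent has infinitely many events.

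A \emph{global state} of a finite or infinite word is a finite set $\xi$ of events that is downward closed for $\leq$. Equivalently, the events of each agent that belong to $\xi$ form an initial segment of that agent's events. In a fair word, the valuation of agent $i$ at $\xi$ is the label of its first event outside $\xi$.

A fair word is \emph{safe} for $\alpha$ if $\alpha$ is true at all its global states. The safe words are exactly the encodings of the linearizations of the floating models of $\alpha$.

\section{B\"uchi Automata for Invariants}\label{sec:upper}

An \emph{automaton for} $\alpha$ is a generalized nondeterministic B\"uchi automaton that accepts a fair word if and only if it is safe for $\alpha$. As in~\cite{Ramos}, unfair words are disregarded. The \emph{memory} of an automaton is the logarithm of its number of states. We denote by $\nmem(\alpha)$ the least memory of an automaton for $\alpha$, and by $\dmem(\alpha)$ the least memory of a deterministic one.

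A distributed B\"uchi automaton is a generalized B\"uchi automaton whose states are tuples of local states. So, whatever synchronization conditions are imposed, some agent of a distributed automaton for $\alpha$ uses at least $\nmem(\alpha)/k$ bits.

We will use the standard fooling set argument~\cite{Bir}.

\begin{lemma}\label{lem:fool}
For $x$ in a finite set $F$, let $u_x$ be a finite word and $v_x$ a fair word such that $u_xv_x$ is safe for $\alpha$. Assume that, for $x\neq y$, at least one of $u_xv_y$ and $u_yv_x$ is not safe. Then $\nmem(\alpha)\geq\log|F|$.
\end{lemma}
\begin{proof}
Fix an accepting run on each $u_xv_x$. If the runs for $x$ and $y$ were in the same state after $u_x$ and $u_y$, both $u_xv_y$ and $u_yv_x$ would be accepted.
\end{proof}

Fix an invariant $\alpha$. For $B\subseteq\Id$ and $Z\subseteq\V_B$, let
$$
Z^\perp=\{y\in\V_{\Id\setminus B}\mid \alpha\text{ is true of }(z,y)\text{ for every }z\in Z\}.
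$$
Two subsets $Z,Z'$ of $\V_B$ are in the same \emph{class} if $Z^\perp=Z'^\perp$. Let $r_B$ be the number of classes. The \emph{split complexity} of $\alpha$ is
$$
c(\alpha)=\max\bigl(1,\ \max_{B\subseteq\Id}\log r_B\bigr).
$$
Classes are compatible with unions, because $(Z\cup Z')^\perp=Z^\perp\cap Z'^\perp$. They are also compatible with products over disjoint sets of agents, because
$$
(Z\times Y)^\perp=\{v\mid (y,v)\in Z^\perp\text{ for every }y\in Y\},
$$
and symmetrically for $Y$.

\begin{example}\label{ex:c}\rm
For a linear invariant, the class of $Z$ is determined by the minimum of $\sum_{i\in B}a_ip_i$ over $Z$. This takes at most $2^k+1$ values, counting $\infty$, so $c(\alpha)\leq k+1$. For a guarded linear invariant, it suffices to know this minimum for each value of $\sum_{i\in B\cap G}p_i$, so $c(\alpha)\leq(k+1)^2$. For $\half_k$, it suffices to know the set of values of $\sum_{i\in B}p_i$ on $Z$, so $c(\half_k)\leq k+1$.
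\end{example}

The next proposition is the familiar argument with two independent groups. We include it for completeness.

\begin{proposition}\label{prop:split}
$\nmem(\alpha)\geq c(\alpha)-2$.
\end{proposition}
\begin{proof}
If $B=\emptyset$ or $B=\Id$ then $r_B\leq2$, so let $B$ be neither. All but at most two classes have a representative $Z$ such that $Z$ and $Z^\perp$ are nonempty. View their elements as letters shared by $B$ and by $\Id\setminus B$, respectively. Let $u_Z$ list $Z$, and let $v_Z=(zy_1\dots y_m)^\omega$, where $z\in Z$ and $y_1,\dots,y_m$ list $Z^\perp$. The two groups share no event, so $u_Zv_{Z'}$ is safe iff $Z'^\perp\subseteq Z^\perp$. By Lemma~\ref{lem:fool}, every automaton for $\alpha$ has at least $\max(1,r_B-2)\geq r_B/4$ states.
\end{proof}

We now define a deterministic automaton for $\alpha$. Let $u$ be a finite word. We write $\ag(u)$ for the set of agents occurring in $u$ and, for $i\in\ag(u)$, $\first_i(u)$ for the label of the first event of $i$.

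The \emph{pattern} of a global state $\xi$ of $u$ is the pair $(I,O)$, where $I$ is the set of agents with an event in $\xi$ and $O$ is the set of agents with an event outside $\xi$. Let $\val(\xi)\in\V_{I\cap O}$ give, for each agent in $I\cap O$, the label of its first event outside $\xi$. Put
$$
Z_u(I,O)=\{\val(\xi)\mid \xi\text{ is a global state of }u\text{ with pattern }(I,O)\}.
$$
The \emph{type} of $u$ consists of $\ag(u)$, the classes of the singletons $\{\first_i(u)\}$, and the classes of all the sets $Z_u(I,O)$.

\begin{lemma}\label{lem:types}
The type of $uv$ is determined by the types of $u$ and $v$. Furthermore, there is a deterministic automaton for $\alpha$ whose states are the types of finite words.
\end{lemma}
\begin{proof}
The claim is clear for the agents and the first labels. The global states of $uv$ are the unions $\xi_1\cup\xi_2$ of global states of $u$ and $v$ whose patterns $(I_1,O_1)$ and $(I_2,O_2)$ satisfy $O_1\cap I_2=\emptyset$. The union has pattern $(I,O)=(I_1\cup I_2,O_1\cup O_2)$. The set $I\cap O$ is the disjoint union of $I_1\cap O_1$, $I_2\cap O_2$ and $F=(I_1\setminus O_1)\cap(O_2\setminus I_2)$. On these three parts, $\val(\xi_1\cup\xi_2)$ is given by $\val(\xi_1)$, by $\val(\xi_2)$ and by the first labels of $v$. Hence $Z_{uv}(I,O)$ is the union of the sets
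$$
Z_u(I_1,O_1)\times Z_v(I_2,O_2)\times\prod_{i\in F}\{\first_i(v)\}
$$
over all such quadruples with $I_1\cup O_1=\ag(u)$ and $I_2\cup O_2=\ag(v)$. Since classes are compatible with unions and products, the first statement follows.

A deterministic automaton can therefore maintain the type of the prefix read so far. Call $u$ \emph{bad} if $\ag(u)=\Id$ and, for some $I$, the set $Z_u(I,\Id)\times\prod_{i\notin I}\{\first_i(u)\}$ contains a valuation falsifying $\alpha$. This depends only on the class of that set, and thus only on the type of $u$. Extensions of bad words are bad. A fair word is unsafe iff it has a bad prefix, because each of its global states has $O=\Id$ in every sufficiently long prefix. We take the types of words that are not bad as the accepting states.
\end{proof}

A type has up to $3^k$ nontrivial entries. We show that it can be recovered from much less information.

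\begin{theorem}\label{thm:upper}
Every invariant $\alpha$ over $k$ agents satisfies
$$
c(\alpha)-2\ \leq\ \nmem(\alpha)\ \leq\ \dmem(\alpha)\ \leq\ 2^{24\sqrt k}\,c(\alpha).
$$
\end{theorem}
\begin{proof}
Only the last inequality remains to be proved. Write $c=c(\alpha)$. Let $\beta(n)$ be the maximum, over sets $A$ of at most $n$ agents, of the logarithm of the number of types of words $u$ with $\ag(u)\subseteq A$. We prove by induction that $\beta(n)\leq2^{24\sqrt n}c$. This suffices, by Lemma~\ref{lem:types}. Clearly $\beta(0)=0$. Let $|A|=n\geq1$, $\ag(u)\subseteq A$ and $\delta=\lceil\sqrt n\,\rceil\leq n$.

\smallskip\noindent\emph{Cells.} For an event $e$ of $u$, let $J(e)$ be the set of agents with an event $\leq e$, and $K(e)$ the set of agents with an event $\geq e$. Both contain the agents of $e$. If $e\leq f$ then $J(e)\subseteq J(f)$ and $K(e)\supseteq K(f)$.

A \emph{cell} is a maximal nonempty set of events with the same pair $(J,K)$. If $e\leq f$ lie in different cells, then $|J|-|K|$ is strictly larger at $f$. So each agent occurs in fewer than $2n$ cells, and there are at most $2n^2$ cells.

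A cell is \emph{large} if more than $n/2$ agents occur in it, and \emph{small} otherwise. Two large cells share an agent and therefore contain comparable events. Hence the sets $J$ of the large cells form a chain under inclusion, and so do their sets $K$.

\smallskip\noindent\emph{A factorization.} Let $J^*$ be the largest set $J$ of a large cell with $|J|\leq n-\delta$, or $\emptyset$ if there is none. Define $K^*$ in the same way from the sets $K$. Let
$$
E_-=\{e\mid J(e)\subseteq J^*\},\qquad E_+=\{e\notin E_-\mid K(e)\subseteq K^*\}.
$$
Both are unions of cells, and each involves at most $n-\delta$ agents. The first is downward closed and the second is upward closed. Every large cell outside $E_-\cup E_+$ has $|J|>n-\delta$ and $|K|>n-\delta$. We call such cells \emph{central}.

List first $E_-$, then the cells outside $E_-\cup E_+$ by nondecreasing $|J|-|K|$, and then $E_+$, keeping the original order within each part. This respects causality, so it does not change the type. We may thus assume that
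$$
u=u_-\,y_1\cdots y_{2n^2}\,u_+,
$$
where $u_-$ and $u_+$ each involve at most $n-\delta$ agents, and each $y_m$ is empty, a small cell or a central cell.

\smallskip\noindent\emph{Contracting central cells.} Obtain $u'$ from $u$ by replacing each central cell $y$ by one letter, with agents $\ag(y)$ and labels $\first_i(y)$. Then $u$ and $u'$ have the same agents and first labels.

Say that $\xi$ \emph{splits} a cell if it contains some but not all of its events. The global states of $u'$ correspond bijectively to the global states of $u$ that split no central cell, and the correspondence preserves patterns and $\val$. Suppose that $\xi$, with pattern $(I,O)$, splits a central cell with pair $(J,K)$. Choose $e\in\xi$ and $f\notin\xi$ in that cell. Since $\xi$ is downward closed,
$$
J=J(e)\subseteq I\subseteq A\qquad\text{and}\qquad K=K(f)\subseteq O\subseteq A.
$$
For each central cell, at most $4^\delta$ pairs $(I,O)$ satisfy these inclusions. Call them \emph{exceptional}. For every pair that is not exceptional for any central cell, $Z_u(I,O)=Z_{u'}(I,O)$.

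\smallskip\noindent\emph{Counting.} By Lemma~\ref{lem:types}, the type of $u'$ is determined by the types of its factors. Hence the type of $u$ is determined by the following data:
\begin{itemize}
\item for each of $u_-$ and $u_+$, its agents and its type, taking at most $n+\beta(n-\delta)$ bits;
\item for each $y_m$, one bit telling whether it is central;
\item for each $y_m$ that is not central, its agents and its type, taking at most $n+\beta(\lfloor n/2\rfloor)$ bits;
\item for each central $y_m$, its agents, its pair $(J,K)$, the classes of its first labels, and the classes of $Z_u(I,O)$ at its exceptional pairs, taking at most $3n+nc+4^\delta c$ bits.
\end{itemize}
The total is at most
$$
2\beta(n-\delta)+2n^2\beta(\lfloor n/2\rfloor)+14n^34^\delta c.
$$
We have $\sqrt{n-\delta}\leq\sqrt n-\frac12$, $\sqrt{n/2}\leq\frac34\sqrt n$, $n\leq4^{\sqrt n}$ and $\delta\leq\sqrt n+1$. By the induction hypothesis, the total is at most
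$$
\bigl(2^{-11}\cdot2^{24\sqrt n}+2\cdot2^{22\sqrt n}+56\cdot2^{8\sqrt n}\bigr)c\ \leq\ 2^{24\sqrt n}c,
$$
which completes the induction.
\end{proof}

\begin{corollary}\label{cor:upper}
Linear invariants, guarded linear invariants and $\half_k$ have deterministic automata with memory $2^{O(\sqrt k)}$. Every invariant with one proposition per agent has one with memory $2^{k/2+O(\sqrt k)}$.
\end{corollary}
\begin{proof}
The first claim follows from Example~\ref{ex:c}. For the second, $r_B$ is at most the number of sets $Z$ and at most the number of possible sets $Z^\perp$. So $\log r_B\leq\min(2^{|B|},2^{k-|B|})\leq2^{k/2}$.
\end{proof}

The term $k/2$ cannot be lowered. The invariant stating that two disjoint groups of $\lfloor k/2\rfloor$ agents hold different bit vectors has split complexity $2^{\lfloor k/2\rfloor}$.

\section{Lower Bounds}\label{sec:lower}

Our goal now is to store an almost arbitrary set $X\subseteq\{0,1\}^d$ in a finite execution with $O(d^2)$ agents, so that later events can test membership in $X$. The execution traverses a binary tree, and each of its global states selects a leaf. A linear function of the valuations will force an address to be copied from the root to that leaf.

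Let $d\geq1$. The \emph{nodes} are the binary strings $\nu$ of length at most $d$, and the \emph{leaves} are those of length $d$. We identify a leaf $b=b_1\dots b_d$ with the number that it denotes in binary, and put $b_0=0$. The \emph{address} $\hat b\in\{0,1\}^{2d}$ is $b$ followed by its bitwise complement. Every address has exactly $d$ ones, so $\hat a\leq\hat b$ coordinatewise implies $a=b$.

Let $\Lambda$ be the set of leaves other than $1^d$, and let $X\subseteq\Lambda$. The word $u_X$ has the $2d(d+2)$ agents $(\ell,j)$, with \emph{level} $0\leq\ell\leq d+1$ and \emph{column} $1\leq j\leq2d$. Its events are:
\begin{itemize}
\item $e_{\nu,j}$, for each node $\nu$ and column $j$, shared by $(|\nu|,j)$ and $(|\nu|+1,j)$;
\item a \emph{separator} $s_\nu$, for each node $\nu$ that is not a leaf, shared by all agents of level at least $|\nu|+2$.
\end{itemize}
They occur in the order $T_\varepsilon$, where $\varepsilon$ is the root and
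$$
T_\nu=\begin{cases}
e_{\nu,1}\cdots e_{\nu,2d}&\text{if $\nu$ is a leaf},\\
T_{\nu0}\ s_\nu\ e_{\nu,1}\cdots e_{\nu,2d}\ T_{\nu1}&\text{otherwise}.
\end{cases}
$$
The labels are fixed by saying when each agent is active.
\begin{itemize}
\item Agent $(0,j)$ has the single event $e_{\varepsilon,j}$. It is inactive before that event and active after it.
\item For $1\leq\ell\leq d$, the events of $(\ell,j)$ are the triples $e_{\nu0,j},e_{\nu,j},e_{\nu1,j}$ with $|\nu|=\ell-1$, with a separator between consecutive triples. The agent is active exactly when it has begun a triple and has not finished it.
\item Agent $(d+1,j)$ performs $e_{b,j}$ for all leaves $b$ in increasing order, with a separator between consecutive ones. Suppose that it has performed exactly $b$ separators, and let $x=1$ if it has performed $e_{b,j}$ and $x=0$ otherwise. It is inactive exactly when $b\in X$ and $x=\hat b_j$.
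\end{itemize}
Since $1^d\notin X$, the valuations of the agents after their last events in $u_X$ do not depend on $X$.

\begin{example}\rm
For $d=2$, the life-cycles in one column are as follows, with the column index omitted.
$$
\begin{array}{ll}
\text{level }0:& e_\varepsilon\\
\text{level }1:& e_0\to e_\varepsilon\to e_1\\
\text{level }2:& e_{00}\to e_0\to e_{01}\to s_\varepsilon\to e_{10}\to e_1\to e_{11}\\
\text{level }3:& e_{00}\to s_0\to e_{01}\to s_\varepsilon\to e_{10}\to s_1\to e_{11}
\end{array}
$$
A global state that contains $s_0$ but not $s_\varepsilon$ selects the leaf $01$. Only $e_\varepsilon$, $e_0$ and $e_{01}$ are then undetermined, and they are subject to $e_\varepsilon\geq e_0\leq e_{01}$.
\end{example}

For a leaf $b$, a node that is not a prefix of $b$ is \emph{left} of $b$ if it has a $0$ at the first position where they differ, and \emph{right} of $b$ otherwise. Let $\xi_b$ consist of the first $b$ separators, the events $e_{\nu,j}$ with $\nu$ left of $b$, and the events $e_{\nu,j}$ with $\nu$ a prefix of $b$ and $\hat b_j=1$.

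Let $n_\ell$ denote the number of active agents of level $\ell$. For a divisor $h$ of $d$, let $R_h=\{0,h,\dots,d-h\}$ and
$$
\Phi_h=n_{d+1}+\sum_{r\in R_h}\ \sum_{\ell=r}^{r+h}2^{r+h-\ell}\,(n_\ell-d).
$$

\begin{lemma}\label{lem:tree}
Let $X\subseteq\Lambda$ and let $h$ divide $d$.
\begin{enumerate}
\item For $b\in X$, the set $\xi_b$ is a global state of $u_X$ at which $n_0=\dots=n_d=d$ and $\Phi_h=0$.
\item Let $\xi$ be a global state of $u_X$ at which $n_r\geq d$ for all $r\in R_h$. Then $\Phi_h\geq0$ at $\xi$, and equality implies that $\xi=\xi_b$ for some $b\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe an arbitrary global state $\xi$. The $2^d-1$ separators form a chain, because the agents of level $d+1$ share them all. Let $b$ be the number of separators in $\xi$. Then $s_\nu\in\xi$ if $\nu1$ is a prefix of $b$, and $s_\nu\notin\xi$ if $\nu0$ is a prefix of $b$.

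If $\sigma$ properly extends $\nu$, then agent $(|\sigma|+1,j)$ takes part in both $e_{\sigma,j}$ and $s_\nu$. So $e_{\sigma,j}\leq s_\nu$ if $\nu0$ is a prefix of $\sigma$, and $s_\nu\leq e_{\sigma,j}$ if $\nu1$ is. It follows that $e_{\sigma,j}\in\xi$ when $\sigma$ is left of $b$, and $e_{\sigma,j}\notin\xi$ when $\sigma$ is right of $b$. Thus $\xi$ is determined by $b$ and the vectors $x_0,\dots,x_d\in\{0,1\}^{2d}$, where $x_{\ell,j}=1$ iff $e_{b_1\dots b_\ell,j}\in\xi$.

Let $p_{\ell,j}$ be the activity of $(\ell,j)$ at $\xi$, and write $\oplus$ for addition modulo $2$. We claim that
\begin{equation}\label{eq:digits}
p_{\ell,j}=x_{\ell,j}\oplus b_\ell\quad(0\leq\ell\leq d),\qquad
p_{\ell,j}\geq x_{\ell-1,j}\oplus b_\ell\quad(1\leq\ell\leq d).
\end{equation}
For $\ell=0$ this is the definition. For $\ell\geq1$, let $\nu=b_1\dots b_{\ell-1}$. Every triple of $(\ell,j)$ other than that of $\nu$ is contained in $\xi$ or disjoint from it. If $b_\ell=0$, membership in $\xi$ along the triple of $\nu$ is given by $(x_{\ell,j},x_{\ell-1,j},0)$. If $b_\ell=1$, it is given by $(1,x_{\ell-1,j},x_{\ell,j})$. The sequence must be nonincreasing, and the agent is active iff it starts with $1$ and ends with $0$. This gives~(\ref{eq:digits}). Moreover, by the definition of level $d+1$,
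\begin{equation}\label{eq:leaf}
n_{d+1}=0\quad\text{iff}\quad b\in X\text{ and }x_d=\hat b.
\end{equation}

\noindent1.~For $1\leq\ell\leq d$, the set $\xi_b$ contains all events of $(\ell,j)$ before the triple of $b_1\dots b_{\ell-1}$ and none after it. Along that triple, membership is $(\hat b_j,\hat b_j,0)$ or $(1,\hat b_j,\hat b_j)$. For $(d+1,j)$, it contains all events before $e_{b,j}$ and none after it, and $(0,j)$ has only one event. So $\xi_b$ is a global state, with $x_0=\dots=x_d=\hat b$. Now apply (\ref{eq:digits}) and~(\ref{eq:leaf}).

\smallskip\noindent2.~Fix $r\in R_h$, and put $p^*_{\ell,j}=x_{r,j}\oplus b_\ell$ for $r\leq\ell\leq r+h$. In each column $j$, compare the binary numbers
$$
p_{r,j}\,p_{r+1,j}\dots p_{r+h,j}\qquad\text{and}\qquad p^*_{r,j}\,p^*_{r+1,j}\dots p^*_{r+h,j},
$$
written with the most significant digit first. They are equal if $x_{r,j}=\dots=x_{r+h,j}$. Otherwise, let $\ell>r$ be least with $x_{\ell,j}\neq x_{r,j}$. The numbers first differ at that digit, and $p_{\ell,j}\geq x_{\ell-1,j}\oplus b_\ell=p^*_{\ell,j}$ by~(\ref{eq:digits}). So the first number is strictly larger.

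The sum $n^*_\ell=\sum_jp^*_{\ell,j}$ is $n_r$ if $b_\ell=b_r$, and $2d-n_r$ otherwise. Summing over the columns and using $n_r\geq d$, we get
\begin{align*}
\sum_{\ell=r}^{r+h}2^{r+h-\ell}(n_\ell-d)
&\ \geq\ \sum_{\ell=r}^{r+h}2^{r+h-\ell}(n^*_\ell-d)\\
&\ \geq\ (n_r-d)\bigl(2^h-(2^h-1)\bigr)\ \geq\ 0.
\end{align*}
The first inequality is strict unless $x_r=\dots=x_{r+h}$. Therefore $\Phi_h\geq0$, and equality forces $x_0=\dots=x_d$ and $n_{d+1}=0$. By~(\ref{eq:leaf}), we then have $b\in X$ and $\xi=\xi_b$.
\end{proof}

In the sequel, each finite execution is completed to a fair word by an \emph{idle tail}. This is an infinite sequence of events that are shared by all agents and change no valuation. It creates no new combination of valuations. We may also add \emph{dummy} agents, which have constant valuations and take part only in the tail.

\begin{theorem}\label{thm:det}
For every $k\geq16$ there is a linear invariant $\alpha$ over $k$ agents with $\dmem(\alpha)\geq2^{\lfloor\sqrt k/2\rfloor-1}-1$.
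\end{theorem}
\begin{proof}
Let $d=\lfloor\sqrt k/2\rfloor-1$, so that $d\geq1$ and $4d(d+2)\leq k$. We use the agents of $u_X$, one further agent $g$, and dummies. Let $\alpha$ be
$$
\Phi_d+d\,2^{d+1}p_g\ \geq\ 1.
$$
Since $\Phi_d\geq-d(2^{d+1}-1)$, this holds whenever $g$ is active.

For a leaf $a$, let $v_a$ consist of one event $q$ followed by the idle tail. The event $q$ is shared by $g$ and the agents $(0,j)$ with $\hat a_j=1$. Agent $g$ is active before $q$ and inactive after it. The agents of $u_X$ keep the valuations that they have at the end of $u_X$. So $v_a$ does not depend on $X$.

We claim that $u_Xv_a$ is safe iff $a\notin X$. If $a\in X$, then $\xi_a\cup\{q\}$ is a global state falsifying $\alpha$, by Lemma~\ref{lem:tree}(1). Conversely, a global state falsifying $\alpha$ contains $q$. Hence it contains $e_{\varepsilon,j}$ whenever $\hat a_j=1$, and so it has $n_0\geq d$ and $\Phi_d\leq0$. By Lemma~\ref{lem:tree}(2), its restriction to $u_X$ is $\xi_b$ for some $b\in X$. Then $\hat a\leq\hat b$, and so $a=b\in X$.

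Each $u_X$ has the safe continuation $v_{1^d}$, and any two of these words are distinguished by some $v_a$. A deterministic automaton for $\alpha$ therefore has at least $2^{|\Lambda|}$ states, and $|\Lambda|=2^d-1$.
\end{proof}

For nondeterministic automata, we let the continuation test a whole set $Y\subseteq\Lambda$ at once. Take a copy of $u_Y$ over new agents, and mark everything that refers to it with a prime. Let the unprimed agent $(0,j)$ also take part in $e'_{\varepsilon,j}$, remaining active. Let $v_Y$ be this copy followed by the idle tail, in which the unprimed agents keep their valuations from the end of $u_X$. Again, $v_Y$ does not depend on $X$.

\begin{lemma}\label{lem:pair}
Let $X,Y\subseteq\Lambda$ and let $h$ divide $d$.
\begin{enumerate}
\item If $X\cap Y\neq\emptyset$, then $u_Xv_Y$ has a global state at which $\Phi_h+\Phi'_h=0$ and $n_r=n'_r=d$ for all $r\in R_h$.
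\item If $u_Xv_Y$ has a global state at which $\Phi_h+\Phi'_h\leq0$ and $n_r,n'_r\geq d$ for all $r\in R_h$, then $X\cap Y\neq\emptyset$.
\item At every global state of $u_Xv_Y$ we have $n_0\geq n'_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may ignore the idle tail. The global states are then the unions $\xi\cup\xi'$ of global states of the two copies such that $e'_{\varepsilon,j}\in\xi'$ implies $e_{\varepsilon,j}\in\xi$, for each $j$. This gives~(3). For~(1), take $\xi_b\cup\xi'_b$ with $b\in X\cap Y$. For~(2), Lemma~\ref{lem:tree} gives $\Phi_h=\Phi'_h=0$. Hence $\xi=\xi_a$ and $\xi'=\xi'_b$, with $a\in X$ and $b\in Y$. Then $\hat b\leq\hat a$, and so $a=b$.
\end{proof}

\begin{theorem}\label{thm:nondet}
For every $k\geq16$ there is a guarded linear invariant $\alpha$ over $k$ agents with $\nmem(\alpha)\geq2^{\lfloor\sqrt k/2\rfloor-1}-1$.
\end{theorem}
\begin{proof}
Let $d=\lfloor\sqrt k/2\rfloor-1$. The two copies use $4d(d+2)\leq k$ agents, and the other agents are dummies. Let $\alpha$ be
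$$
(n'_0\geq d)\ \Rightarrow\ (\Phi_d+\Phi'_d\geq1).
$$
Since $R_d=\{0\}$, Lemma~\ref{lem:pair} shows that $u_Xv_Y$ is safe iff $X\cap Y=\emptyset$. Lemma~\ref{lem:fool}, applied to the pairs $(u_X,v_{\Lambda\setminus X})$, gives $\nmem(\alpha)\geq2^d-1$.
\end{proof}

Together with Theorem~\ref{thm:upper} and Example~\ref{ex:c}, this determines the cost of passing from two groups to $k$ agents.

\begin{corollary}
Over all invariants with $k$ agents, the suprema of $\nmem(\alpha)/c(\alpha)$ and of $\dmem(\alpha)/c(\alpha)$ are both $2^{\Theta(\sqrt k)}$.
\end{corollary}

Finally, we remove the weights. An agent of weight $a$ can be replaced by $a$ agents of weight one, but for $h=d$ this would create more agents than there are leaves. We therefore take $h$ much smaller than $d$, and use one equation to enforce all the conditions $n_r=d$.

\begin{theorem}\label{thm:half}
$\nmem(\half_k)\geq k^{\Omega(\log k/\log\log k)}$.
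\end{theorem}
\begin{proof}
Let $k$ be large, and put
$$
h=\Bigl\lfloor\frac{\log k}{2}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac{\log k}{10\log\log k}\Bigr\rfloor,\qquad d=mh.
$$
Let $z_0,\dots,z_{2m-1}$ be the quantities $n_r-d$ and $n'_r-d$, for $r\in R_h$. They are integers in $[-d,d]$. Define
$$
\Psi=\sum_{s=0}^{2m-1}(d+1)^sz_s+(d+1)^{2m}(\Phi_h+\Phi'_h).
$$
If $\Psi=0$, then $d+1$ divides $z_0$, and so $z_0=0$. Dividing by $d+1$ and repeating, we see that $\Psi=0$ iff all the $z_s$ and $\Phi_h+\Phi'_h$ vanish. By Lemma~\ref{lem:pair}, $\Psi$ vanishes at some global state of $u_Xv_Y$ iff $X\cap Y\neq\emptyset$.

Write $\Psi=\sum_ia_ip_i-t$, where $i$ ranges over the $4d(d+2)$ agents of the two copies. Each level has a coefficient between $1$ and $2^h+1$ in $\Phi_h$. So the $a_i$ are integers with $1\leq a_i\leq(d+1)^{2m}2^{h+1}$, and
$$
W=\sum_ia_i\ \leq\ (d+1)^{2m+2}\,2^{h+3}.
$$
Since $\Psi$ vanishes at some valuation, $t$ is an integer in $[0,W]$. For large $k$ we have $d+1\leq\log^2k$. Hence $(d+1)^{2m}\leq k^{0.4}$ and $2W\leq16\,k^{0.9}\log^4k\leq k$.

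Replace each agent $i$ by $a_i$ agents that have the same events and the same valuations as $i$. This does not change the global states. Add $k-W$ dummies, of which exactly $\lfloor k/2\rfloor-t$ are active. This is possible because $0\leq t\leq W\leq\lfloor k/2\rfloor$. At every global state, the number of active agents is now $\Psi+\lfloor k/2\rfloor$.

Thus the modified word $u_Xv_Y$ is safe for $\half_k$ iff $X\cap Y=\emptyset$. As before, Lemma~\ref{lem:fool} gives $\nmem(\half_k)\geq2^d-1$, and $d=\Omega(\log^2k/\log\log k)$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have shown that the memory needed for a propositional invariant of DTL exceeds its split complexity by a factor of at most $2^{O(\sqrt k)}$, and that a factor $2^{\Omega(\sqrt k)}$ can be necessary. The lower bounds use neither temporal operators nor communication formulas. The nondeterministic ones apply to every distributed B\"uchi automaton for the floating semantics.

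Some questions remain open. For $\half_k$ our bounds do not match: the memory lies between $k^{\Omega(\log k/\log\log k)}$ and $2^{O(\sqrt k)}$. The lower bound for $\half_k$ uses events that change the activity of many agents at once, and we do not know whether it survives when events are shared by at most two agents. Finally, the automaton of Theorem~\ref{thm:upper} is centralized, and we have not studied the cost of distributing it.

\end{document}
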